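# A short proof of M-well-posedness for cone-convex set-valued equilibrium problems with bounded solution set in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miholca proved that a set-valued equilibrium problem on a closed convex subset of a finite dimensional space is M-well-posed if its solution set is nonempty and bounded, and its map of minimal values is l-type $(-K)$-convex and compact outside the solution set. Here $K$ is the ordering cone, and each image $f(x,D)$ is assumed to contain $0$ and to have a minimal point. We give a short, self-contained proof under the same hypotheses. A maximizing sequence is retracted onto a fixed ball, and the retraction turns out to move only finitely many of its terms. The compactness lemma used in the proof also gives Miholca's companion theorem, in which the set of non-solutions is compact, without its convexity assumptions.

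**Mathematics Subject Classification (2010):** 49J53, 49K40.

**Keywords:** Set-valued equilibrium problems, well-posedness, maximizing sequences, radial retraction.

## 1. Introduction

Well-posedness in the sense of Tykhonov [10] requires approximate solutions of a problem to approach its exact solution. A classical instance is that of a real-valued convex function on a finite dimensional space with a unique minimizer (see, e.g., Dontchev and Zolezzi [2]). The role of convexity in the well-posedness of vector optimization problems was studied by Miglierina and Molho [6].

Bianchi et al. [1] defined well-posedness of vector equilibrium problems by means of maximizing sequences and found sufficient conditions for it under concavity assumptions. Lin [5] considered related notions for generalized set equilibrium problems. Miholca [7] carried the notion of [1] over to set-valued bifunctions. The main result there, [7, Theorem 3.5], is a finite dimensional criterion for problems with bounded solution set $S_0$. Its compactness and convexity hypotheses are imposed on the map of minimal values.

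The only proof of that theorem known to us is the one in [7]. It assumes that a maximizing sequence leaves a neighbourhood $S_0+V$ infinitely often, joins the offending terms to a solution, and studies the points where these segments cross the boundary of $S_0+V$.

We show that this construction can be omitted. For a sequence in a compact set, convergence to $S_0$ needs no convexity. We apply this fact to the radial retraction of the given sequence onto a large ball. The retracted sequence approaches $S_0$, so it eventually lies in the open ball, and from then on it equals the original sequence.

Two ingredients are borrowed. The description of the solutions in Proposition 3.1, the use of convexity between a solution and a term of the sequence, and the passage to the limit in the closed cone all appear in [7]. Dividing a sequence by its norms is the standard device behind recession directions (see Rockafellar [9, Section 8]). It is often combined with separate arguments for bounded and unbounded sequences, as in Nghi et al. [8, Theorem 4.1(e)], whereas the retraction covers both cases at once. Our contribution is the shorter route to the theorem, and no result of these works is used without proof.

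Section 2 fixes the setting. Section 3 contains the proof, a comparison with [7], a consequence in infinite dimensional spaces and some examples. Section 4 concludes.

## 2. Preliminaries

Let $X$ and $Y$ be real topological vector spaces with countable local bases. A finite dimensional $X$ carries its usual topology. Let $K\subseteq Y$ be a proper closed convex pointed cone, and put $K_0=K\setminus\{0\}$. For $D\subseteq X$ and $f:D\times D\rightrightarrows Y$, write $f(x,D)=\bigcup_{y\in D}f(x,y)$. The set-valued equilibrium problem is

$$\text{find } x\in D \text{ such that } f(x,D)\cap(-K_0)=\emptyset. \tag{SEP}$$

Its solution set is denoted by $S_0$. The map of minimal values $\varphi:D\rightrightarrows Y$ is

$$\varphi(x)=\{v\in f(x,D): f(x,D)\cap(v-K_0)=\emptyset\}. \tag{2.1}$$

We work throughout under the standing assumptions of [7, Sections 2 and 3]:

$$S_0\neq\emptyset,\qquad \varphi(x)\neq\emptyset\ \text{ and }\ 0\in f(x,D)\quad\text{for all }x\in D. \tag{2.2}$$

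**Definition 2.1.** [3, 7] We call $\varphi$ *compact at* $z\in D$ if, whenever $z_n\to z$ in $D$ and $v_n\in\varphi(z_n)$, some subsequence of $(v_n)$ converges to a point of $\varphi(z)$. It is *compact on* a set if it is compact at each point of that set.

**Definition 2.2.** [4, 7] For convex $D$, we call $\varphi$ *l-type $(-K)$-convex* if

$$(1-t)\varphi(a)+t\varphi(x)\subseteq\varphi((1-t)a+tx)-K \tag{2.3}$$

for all $a,x\in D$ and $t\in(0,1)$.

Since $0\in K$, inclusion (2.3) also holds for $t=1$.

## 3. M-well-posedness by radial retraction

We first express the solution set in terms of $\varphi$ (cf. [7, Proposition 3.1]).

**Proposition 3.1.** *For $x\in D$,*

$$x\in S_0\iff 0\in\varphi(x)\iff\varphi(x)\cap K\neq\emptyset.$$

*Proof.* As $0\in f(x,D)$, the first equivalence is (2.1) with $v=0$. For the second, no $v\in K_0$ belongs to $\varphi(x)$, because $0\in f(x,D)\cap(v-K_0)$. □

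**Definition 3.2.** [1, 7] Let $(x_n)$ be a sequence in $D$.

(a) It is *upper Hausdorff convergent* to $S_0$, written $x_n\rightharpoonup S_0$, if for each neighbourhood $V$ of $0$ in $X$ we have $x_n\in S_0+V$ for all large $n$.

(b) It is *maximizing* if for each neighbourhood $W$ of $0$ in $Y$ we have $\varphi(x_n)\cap W\neq\emptyset$ for all large $n$.

The problem (SEP) is *M-well-posed* if $x_n\rightharpoonup S_0$ for every maximizing sequence.

A maximizing sequence admits a selection

$$u_n\in\varphi(x_n),\qquad u_n\to0. \tag{3.1}$$

Indeed, take a local base $Y=W_0\supseteq W_1\supseteq\cdots$ at $0$, and choose $u_n\in\varphi(x_n)\cap W_k$ with $k\le n$ as large as possible. These indices $k$ tend to infinity by (b).

The following lemma makes no convexity assumption on $D$ or $\varphi$.

**Lemma 3.3.** *Let $\varphi$ be compact on $D\setminus S_0$, and let $(z_n)$ lie in a compact set $C\subseteq D$. If there are $w_n\in\varphi(z_n)-K$ with $w_n\to0$, then $z_n\rightharpoonup S_0$.*

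*Proof.* Choose $v_n\in\varphi(z_n)$ with $v_n-w_n\in K$. Any subsequence of $(z_n)$ has a further subsequence converging to some $z\in C$. If $z\notin S_0$, compactness of $\varphi$ at $z$ lets us assume also that $v_n\to v\in\varphi(z)$ along it. Then $v=\lim(v_n-w_n)\in K$, contrary to Proposition 3.1. Thus $z\in S_0$, and so no subsequence can stay outside $S_0+V$ for a neighbourhood $V$ of $0$. □

We can now prove the main theorem.

**Theorem 3.4.** [7, Theorem 3.5] *Assume (2.2). Let $X$ be finite dimensional, let $D$ be closed and convex, and suppose that*

(i) *$S_0$ is bounded;*

(ii) *$\varphi$ is compact on $D\setminus S_0$;*

(iii) *$\varphi$ is l-type $(-K)$-convex on $D$.*

*Then (SEP) is M-well-posed.*

*Proof.* Translate $D$ so that $0\in S_0$; then $0\in\varphi(0)$. By (i), we may choose a norm on $X$ with $\|x\|\le 1/2$ on $S_0$. Given a maximizing sequence $(x_n)$, take $u_n$ as in (3.1) and put

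$$t_n=\frac1{\max\{1,\|x_n\|\}},\qquad z_n=t_nx_n.$$

The points $z_n$ lie in the compact set $\{x\in D:\|x\|\le1\}$. By (2.3) with $a=0$, and since $0<t_n\le1$,

$$t_nu_n\in\varphi(z_n)-K,\qquad t_nu_n\to0.$$

Lemma 3.3 gives $z_n\rightharpoonup S_0$. Hence $\min\{1,\|x_n\|\}=\|z_n\|<1$ for all large $n$. For these $n$ we have $z_n=x_n$, and therefore $x_n\rightharpoonup S_0$. □

**Remark 3.5.** The following steps of the proof in [7] have been eliminated:

- forming the boundary of $S_0+V$ and proving that it is compact;
- finding a point of this boundary on each segment, which rests on a connectedness argument;
- extracting a convergent subsequence of the coefficients of these points;
- invoking the characterizations of compact and upper semicontinuous maps in [7, Theorems 2.4 and 2.5].

The first two are replaced by the formula for $z_n$, which does not depend on $V$. The last two need no replacement.

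Lemma 3.3 holds in any dimension. It therefore also yields [7, Theorem 3.6], without the assumptions made there that $D$ is convex and $\varphi$ is l-type $(-K)$-convex.

**Corollary 3.6.** *Assume (2.2). If $D\setminus S_0$ is compact and $\varphi$ is compact on $D\setminus S_0$, then (SEP) is M-well-posed.*

*Proof.* Only the terms of a maximizing sequence that lie outside $S_0$ matter. If there are infinitely many, apply Lemma 3.3 to them, with $C=D\setminus S_0$ and with $w_n=u_n$ from (3.1). □

**Remark 3.7.** If $X$ is Hausdorff and $D$ is convex, the hypotheses of Corollary 3.6 force $S_0=D$. To see this, suppose that points $z_n\in S_0$ converge to some $z\in D\setminus S_0$. Definition 2.1 with $v_n=0$ gives $0\in\varphi(z)$, which is impossible. So $S_0$ is closed in $D$. It is also open in $D$, since its complement is compact. As $D$ is connected and $S_0\neq\emptyset$, the claim follows.

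None of the conditions (i)–(iii) can be deleted from Theorem 3.4, even for $Y=\mathbb R$.

**Example 3.8.** Let $Y=\mathbb R$ and $K=[0,\infty)$. Given $g:D\to(-\infty,0]$, put $f(x,y)=\{0,g(x)\}$. Then $\varphi(x)=\{g(x)\}$ and $S_0=g^{-1}(0)$. Condition (iii) means that $g$ is concave, and (ii) holds if $g$ is continuous.

(a) Let $D=[1,\infty)\times\mathbb R$ and $g(s,t)=-t^2/s$. Then (ii) and (iii) hold, and $S_0=[1,\infty)\times\{0\}$. Take $x_n=(n,1)$.

(b) Let $D=[0,1]^2$, with $g(s,t)=-t$ for $t>0$ and $g(s,0)=-s$. Then $S_0=\{(0,0)\}$, so (i) holds. The function $g$ is affine on the bottom edge, and on any other segment it equals $-t$ except possibly at an endpoint, where it is smaller. So (iii) holds. Take $x_n=(1,1/n)$.

(c) Let $D=\mathbb R$ and $g(x)=-x^2/(1+x^4)$. Then $S_0=\{0\}$, and (i) and (ii) hold. Take $x_n=n$.

In each case $(x_n)_{n\ge1}$ is maximizing and stays at Euclidean distance at least $1$ from $S_0$.

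## 4. Conclusions

Miholca's finite dimensional criterion follows from two observations. Compactness of $\varphi$ outside $S_0$ forces approximate solutions that lie in a compact subset of $D$ to approach $S_0$. Convexity and the boundedness of $S_0$ reduce an arbitrary maximizing sequence to that case by one explicit retraction. When $D\setminus S_0$ is compact, the first observation alone suffices.

## References

[1] Bianchi, M., Kassay, G., Pini, R., *Well-posedness for vector equilibrium problems*, Math. Methods Oper. Res., **70**(2009), 171-182.

[2] Dontchev, A.L., Zolezzi, T., *Well-Posed Optimization Problems*, Lecture Notes in Mathematics, 1543, Springer, Berlin, 1993.

[3] Göpfert, A., Riahi, H., Tammer, C., Zălinescu, C., *Variational Methods in Partially Ordered Spaces*, Springer, New York, 2003.

[4] Kuroiwa, D., *On set-valued optimization*, Nonlinear Anal., **47**(2001), 1395-1400.

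[5] Lin, Y.-C., *Well-posedness for generalized set equilibrium problems*, Abstr. Appl. Anal., (2013), Art. ID 419053.

[6] Miglierina, E., Molho, E., *Well-posedness and convexity in vector optimization*, Math. Methods Oper. Res., **58**(2003), 375-385.

[7] Miholca, M., *Well-posedness for set-valued equilibrium problems*, Stud. Univ. Babeş-Bolyai Math., **67**(2022), no. 1, 91-103.

[8] Nghi, T.V., Kien, L.N., Tuyen, N.V., *On the existence and the stability of solutions in nonsmooth vector optimization*, arXiv:2502.17974.

[9] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, Princeton, 1970.

[10] Tykhonov, A.N., *On the stability of the functional optimization problem*, USSR Comput. Math. Math. Phys., **6**(1966), no. 4, 28-33.
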